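# Learning Boolean functions in AC⁰ on unrelated attribute and classification noise—A sharp threshold at 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much a learner must know in advance when attribute noise and classification noise have unrelated noise factors. For a uniformly random example $\langle x,f(x)\rangle$, each bit of $x$ is flipped with probability $\eta<1/2$, and the label is flipped with probability $\xi_0$ or $\xi_1$ according to its value. Miyata, Tarui and Tomita learned AC⁰ without prior information when $\eta=\xi_0=\xi_1$. When the three factors are unrelated, they cannot in general be estimated. We prove that the examples nevertheless determine every Boolean target if $\xi_0,\xi_1\le1/3$, whatever $\eta$ is. The constant $1/3$ is optimal. Under any larger bound, two targets with a constant number of variables generate identically distributed examples, even if $\eta$ is known to any fixed positive accuracy. We also prove a dimension-free stability theorem. It gives a quasi-polynomial-time learning algorithm for AC⁰ that works up to and including the threshold.

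*Keywords:* Learning, Boolean functions, AC⁰, Attribute noise, Classification noise, Identifiability

## 1. Introduction

Linial et al. [7] learned AC⁰ under the uniform distribution from its low-frequency Fourier coefficients. Noise attenuates these coefficients. Bshouty et al. [1] showed that learning remains possible if the attenuation, or a good approximation of it, is supplied to the learner. Miyata et al. [8], building on an algorithm of Ohtsuki and Tomita, removed the need for prior information in a model where one noise factor governs both the attributes and the label.

Attributes and labels usually come from different sources, however, and false positives need not be as frequent as false negatives. We therefore ask what survives of the result of [8] when the noise factors are unrelated.

Each type of noise has been studied separately. Goldman and Sloan [5] learned monomials under attribute noise with one unknown factor and clean labels. The impossibility results of [5] and of Cheraghchi et al. [2] use an unknown input distribution and noise factors that vary among the attributes. Classification noise that depends on the label was treated by Natarajan et al. [9] and, with unknown factors, by Scott et al. [12].

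This paper determines the prior information needed when both types are present. An upper bound of $1/3$ on the classification noise identifies every Boolean target (Theorem 1), and no larger bound does (Theorem 2). Under the bound $1/3$, AC⁰ is learnable in quasi-polynomial time from any upper bound $\eta_0<1/2$ on the attribute noise (Theorem 5). For a nonconstant target, the learner can find $\eta_0$ itself (Theorem 6).

The underlying question is when the noise operator can send one two-valued function to another. The closest work we know is that of Filmus et al. [3]. They classified the solutions of $Tf=\lambda g$ for the *one-sided* noise operator, which only changes 1s into 0s. Their basic solution sends XOR to half of OR, and our lower bound transfers this solution to two-sided noise by means of Hamming codes. Weinberger and Shayevitz [14] studied when two-sided noise preserves the sign of a Boolean function. The idea of trying inverse filters until the output takes few values is familiar from blind deconvolution [4]. Here we determine when a successful trial can be trusted.

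## 2. Definitions

Boolean functions are maps $f:\{0,1\}^n\to\{0,1\}$. We write $x[i]$ for the $i$th bit of $x$, $|x|$ for its Hamming weight, and $\oplus$ for addition modulo 2. Probabilities over $x$, and the norms $\|\cdot\|_1$ and $\|\cdot\|_2$, refer to the uniform distribution.

A hypothesis $h$ is *$\epsilon$-good* for the target $f$ if $\Pr[f\ne h]\le\epsilon$. Thus errors are measured on noiseless data. Given $\epsilon,\delta\in(0,1)$, a learner must output an $\epsilon$-good hypothesis with probability at least $1-\delta$. Running times count arithmetic operations.

We use the Hoeffding bound [6] in the following form. The average of $\lceil2\zeta^{-2}\ln(2/\delta)\rceil$ independent copies of a $[-1,1]$-valued random variable is within $\zeta$ of its mean with probability at least $1-\delta$.

## 3. Fourier concentration of constant-depth circuits

For $\alpha\in\{0,1\}^n$ and a real-valued function $u$, let $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$ and $\hat u(\alpha)=E[u\chi_\alpha]$. For $\sigma>0$, the noise operator is
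$$T_\sigma u=\sum_\alpha\sigma^{|\alpha|}\hat u(\alpha)\chi_\alpha .$$
Its inverse is $T_{1/\sigma}$. When $\sigma\le1$, we have $T_\sigma u(x)=E_z\,u(x\oplus z)$, where the bits of $z$ independently equal 1 with probability $(1-\sigma)/2$.

Let $K:(0,1)\to\{1,\dots,n\}$ be nonincreasing. We call $f$ *$K$-concentrated* if
$$\sum_{|\alpha|>K(\tau)}\hat f(\alpha)^2\le\tau^2\qquad(0<\tau<1).$$
The learner knows $K$, which describes the concept class.

Tal [13], sharpening [7], proved that a function computed by a circuit of fixed depth $d$ and size $s\ge2$ satisfies $\sum_{|\alpha|\ge k}\hat f(\alpha)^2\le2\cdot2^{-k/O(\log s)^{d-1}}$. For such circuits we may therefore take
$$K(\tau)=O(\Lambda\log(2/\tau)),\qquad\Lambda=(\log_2 s)^{d-1}.\tag{1}$$

## 4. Learning from examples with three noise factors

### 4.1. Noise model

The oracle $EX(f;\eta,\xi_0,\xi_1)$ draws a uniform $x$ and returns $\langle\tilde x,y\rangle$. It obtains $\tilde x$ by flipping each bit of $x$ with probability $\eta$, and $y$ by flipping $f(x)$ with probability $\xi_{f(x)}$. Given $x$, all flips are independent. All three factors lie in $[0,1/2)$. We put
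$$\rho=1-2\eta,\qquad a=\xi_0,\qquad b=1-\xi_1,\qquad\varphi=a+(b-a)f .$$
Since $a<1/2<b$, the function $\varphi$ determines $f$. The attenuation formula of [1,8] takes the following form.

**Lemma 1.** *The vector $\tilde x$ is uniform, and $\Pr[y=1\mid\tilde x]=T_\rho\varphi(\tilde x)$. In particular, $E[y\chi_\alpha(\tilde x)]=\rho^{|\alpha|}\hat\varphi(\alpha)$.*

**Proof.** Write $\tilde x=x\oplus z$. Since $x$ is uniform and independent of $z$, so is $\tilde x$. Now average $\Pr[y=1\mid\tilde x,z]=\varphi(\tilde x\oplus z)$ over $z$. □

Hence two oracles have the same distribution exactly when they have the same function $T_\rho\varphi$.

### 4.2. Failure of noise factor estimation

The learner of [8] finds its one unknown factor from one equation, namely Parseval's identity for the target. In our model, no method can always find the factors. For example, if $f(x)=x[1]$ and $\xi_0=\xi_1$, the distribution depends only on the product $(1-2\eta)(1-2\xi_0)$. We must instead show that all admissible explanations of the examples have the same target.

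## 5. The threshold for classification noise

### 5.1. Identification idea

Suppose that $T_\sigma\varphi=\psi$, where both functions are two-valued. At each point $x$, the quantity $\varphi(x)-\psi(x)$ is a weighted sum of the iterated differences of $\psi$. The variance of $\varphi$ on a noisy copy of $x$ is a weighted sum of their squares. All these differences are integer multiples of the gap between the two values of $\psi$. Since $|t|\le t^2$ for every integer $t$, the variance controls $|\varphi(x)-\psi(x)|$, with no dependence on $n$.

**Theorem 1.** *Let $\xi<1/2$. Suppose that $L\ge2$ distinct Boolean targets generate the same distribution of examples, each with its own attribute noise factor and its own classification noise factors of at most $\xi$. Then*
$$2^{L-2}(1-2\xi)<\xi .$$
*In particular, the distribution determines the target when $\xi\le1/3$, and it leaves at most two candidates when $\xi\le2/5$.*

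**Proof.** We first record an identity. Given vectors $e_1,\dots,e_m\in\{0,1\}^n$, define the commuting operators
$$D_ju(x)=u(x)-u(x\oplus e_j),\qquad D_S=\prod_{j\in S}D_j\quad(S\subseteq\{1,\dots,m\}).$$
Let $o(\alpha)$ be the number of $j$ for which $\alpha\cdot e_j$ is odd. The next lemma is a form of Parseval's identity for a biased product distribution [10, Section 8.4].

**Lemma 2.** *Let $0<\sigma<1$ and $1+2\theta=1/\sigma$. For a real-valued function $u$, put*
$$v=\sum_S\theta^{|S|}D_Su,\qquad W=\sum_{S\ne\emptyset}\bigl(\theta(1+\theta)\bigr)^{|S|}(D_Su)^2 .$$
*Then $\hat v(\alpha)=\sigma^{-o(\alpha)}\hat u(\alpha)$. Moreover, let $z=\bigoplus_jz_je_j$, where the bits $z_j$ independently equal 1 with probability $\theta/(1+2\theta)$. For all $x$ and all real $a,b$,*
$$W(x)=(u(x)-a)(b-u(x))+E_z\bigl[(v(x\oplus z)-a)(v(x\oplus z)-b)\bigr].\tag{2}$$

**Proof of Lemma 2.** We have $v=\prod_j(I+\theta D_j)u$. Also, $D_j\chi_\alpha$ equals $2\chi_\alpha$ if $\alpha\cdot e_j$ is odd, and 0 otherwise. This gives the first assertion.

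Translation by $e_j$ is the operator $I-D_j$. Since $D_j^2=2D_j$, we have $(I-D_j)(I+\theta D_j)=I-(1+\theta)D_j$. Therefore
$$v(x\oplus z)=\sum_S\Bigl(\prod_{j\in S}Y_j\Bigr)D_Su(x),\qquad Y_j=\begin{cases}\theta&(z_j=0),\\-(1+\theta)&(z_j=1).\end{cases}$$
The $Y_j$ are independent, with mean 0 and variance $\theta(1+\theta)$. Hence $v(x\oplus z)$ has mean $u(x)$ and variance $W(x)$, which gives (2). □

We now establish two points.

(A) Let $\varphi=a+(b-a)f$ and $\psi=a'+(b'-a')g$, where $f\ne g$ are Boolean and $a,a'<1/2<b,b'$. If $T_\sigma\varphi=\psi$ with $0<\sigma<1$, then $[a',b']\subseteq[a,b]$ and
$$\max\{a'-a,\ b-b'\}>b'-a'.\tag{3}$$

(B) Point (A) implies the theorem.

We begin with (A). If $g$ were constant, then $\varphi=T_{1/\sigma}\psi=\psi$, and so $f=g$. Thus $\psi$ attains both $a'$ and $b'$. Its values are averages of values of $\varphi$, so $[a',b']\subseteq[a,b]$.

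Apply Lemma 2 with the $n$ unit vectors and $u=\psi$. Then $o(\alpha)=|\alpha|$ and $v=\varphi$, so the expectation in (2) vanishes. Let $\Delta=b'-a'$. For $S\ne\emptyset$, the values of $D_S\psi=\Delta D_Sg$ lie in $\Delta\mathbb Z$, and hence $|D_S\psi|\le(D_S\psi)^2/\Delta$. At every point, therefore,
$$|\varphi-\psi|\le\sum_{S\ne\emptyset}\theta^{|S|}|D_S\psi|\le\frac{W}{(1+\theta)\Delta}=\frac{(\psi-a)(b-\psi)}{(1+\theta)\Delta}.\tag{4}$$
At a point where $f=1$ and $g=0$, we cancel $b-a'>0$ and obtain $a'-a\ge(1+\theta)\Delta$. At a point where $f=0$ and $g=1$, we cancel $b'-a>0$ and obtain $b-b'\ge(1+\theta)\Delta$. Since $\theta>0$, this proves (3).

For (B), let $\rho_i,a_i,b_i,\varphi_i$ belong to the $i$th target, and put $\Delta_i=b_i-a_i$. By Lemma 1, the functions $T_{\rho_i}\varphi_i$ coincide. The $\rho_i$ are distinct, because $T_\rho$ is invertible and $\varphi_i$ determines the target. Order them so that $\rho_1>\dots>\rho_L$. Then $\varphi_i=T_{\rho_{i+1}/\rho_i}\varphi_{i+1}$. For $i<L$, point (A) gives
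$$\Delta_{i+1}>2\Delta_i,\qquad\Delta_i<\max\{a_i,1-b_i\}\le\xi .$$
As $\Delta_1\ge1-2\xi$, we conclude that $2^{L-2}(1-2\xi)\le\Delta_{L-1}<\xi$. □

### 5.2. Indistinguishable targets above the threshold

**Theorem 2.** *Let $1/3<\xi<1/2$, $\ 0<\epsilon<\frac14(3-1/\xi)^2$, and $0\le\eta_1<\eta_2<1/2$. There are Boolean functions $f,g$ with $\Pr[f\ne g]>2\epsilon$ that generate the same distribution of examples, with attribute noise factors in $[\eta_1,\eta_2]$ and classification noise factors of at most $\xi$.*

**Proof.** Let $N=2^t\ge4$ and $p=1/N$. Index $N-1$ variables by the nonzero vectors $i\in\mathbb F_2^t$, and put $\operatorname{syn}(x)=\bigoplus_ix[i]\,i$. The indicator of the Hamming code $\{x:\operatorname{syn}(x)=0\}$ is
$$H(x)=\frac1N\sum_{w\in\mathbb F_2^t}(-1)^{w\cdot\operatorname{syn}(x)}.$$
Each summand with $w\ne0$ is a character $\chi_\alpha$ with $|\alpha|=N/2$. Hence $T_\sigma H=p+\sigma^{N/2}(H-p)$. Choose $\sigma\in(0,1)$ with $\sigma^{N/2}=(1-2p)/(2-2p)$. Then
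$$T_\sigma(1-2H)=\frac{1-2p}{1-p}\,(1-H).\tag{5}$$

Take copies $H_1,\dots,H_J$ of $H$ on disjoint sets of variables, and let
$$f=H_1\oplus\dots\oplus H_J,\qquad g=H_1\vee\dots\vee H_J .$$
We have $1-2f=\prod_j(1-2H_j)$ and $1-g=\prod_j(1-H_j)$. Noise acts independently on the copies, so (5) gives
$$T_\sigma(1-2f)=c\,(1-g),\qquad c=\Bigl(\frac{1-2p}{1-p}\Bigr)^J .$$
With $\xi'=1/(2+c)$, this can be rewritten as
$$T_\sigma\bigl[(1-2\xi')+2\xi'f\bigr]=\xi'+(1-2\xi')g .$$
Define $\eta$ by $1-2\eta=\sigma(1-2\eta_1)$. By Lemma 1, the oracles
$$EX(f;\eta,1-2\xi',0)\qquad\text{and}\qquad EX(g;\eta_1,\xi',\xi')$$
have the same distribution.

It remains to choose $N$ and $J$. Fix $c_0\in(1/\xi-2,\,1)$ with $(1-c_0)^2>4\epsilon$. Put $J=\lceil N\ln(1/c_0)\rceil$ and let $N\to\infty$. Then
$$(1-p)^J\to c_0,\qquad(1-2p)^J\to c_0^2,\qquad c\to c_0,\qquad\sigma\to1 .$$
For large $N$, we thus have $\eta\in[\eta_1,\eta_2]$ and $0<1-2\xi'<1/3<\xi'<\xi$. Finally, since $f\le g$,
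$$\Pr[f\ne g]=1-(1-p)^J-\frac{1-(1-2p)^J}{2}\ \longrightarrow\ \frac{(1-c_0)^2}{2}>2\epsilon.\qquad\square$$

The number of variables depends only on $\xi,\epsilon,\eta_1,\eta_2$. After irrelevant variables are added, $f$ and $g$ are DNF formulas of constant size. No hypothesis is $\epsilon$-good for both. Every learner therefore fails on one of them with probability at least $1/2$, however many examples it requests.

The proof uses unequal values of $\xi_0$ and $\xi_1$ for one target. A bound strictly below $1/2$ is needed even if the learner is promised that $\xi_0=\xi_1$. The following theorem is proved in the Appendix.

**Theorem 3.** *Let $\eta=(1-3^{-1/4})/2$ and $\xi=1/2-3^{-9/4}=0.4155\ldots$. There are Boolean functions $f,g$ of 15 variables with $\Pr[f\ne g]=1/16$ such that $EX(f;\eta,0,0)$ and $EX(g;0,\xi,\xi)$ have the same distribution.*

## 6. Method for learning up to the threshold

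### 6.1. Stability of identification

A learner sees only an approximation of $T_\sigma\varphi$, whose differences need not be integer multiples of anything. Summing the resulting errors over all sets $S$ in (4) would be too costly. We therefore merge the variables into a few random blocks, a standard device in the study of noise sensitivity [10, Section 5.5], and use integrality only for small sets of blocks.

For $\epsilon\in(0,1)$ and $\rho_0\in(0,1]$, define
$$k_0=K(\epsilon/9),\quad\tau=\frac{\epsilon^2}{900k_0},\quad k=K(\tau),\quad m=\Bigl\lceil\frac{k^2}{\tau^2}\Bigr\rceil,\quad\gamma=\frac\tau8\Bigl(\frac{\rho_0}{m}\Bigr)^k,\quad\ell=K(\gamma).\tag{6}$$
These quantities depend on $n$ only through $K$.

**Theorem 4.** *Let $f$ be a $K$-concentrated Boolean function and $g$ any Boolean function. Let $\varphi=a+(b-a)f$ and $\psi=a'+(b'-a')g$, where $a,a'\in[0,1/3]$ and $b,b'\in[2/3,1]$. If $\|T_\sigma\varphi-\psi\|_1\le8\gamma$ for some $\sigma\in[\rho_0,1]$, then $\Pr[f\ne g]\le\epsilon$.*

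**Proof.** Put $u=T_\sigma\varphi$, so that $a\le u\le b$. Note that $|\varphi-\psi|\ge1/3$ wherever $f\ne g$. There are two cases.

*Case 1: $1-\sigma\le\epsilon/(9k_0)$.* For $|\alpha|\le k_0$ we have $1-\sigma^{|\alpha|}\le\epsilon/9$. The part of $\varphi$ above frequency $k_0$ has 2-norm at most $\epsilon/9$. Hence $\|\varphi-u\|_2\le2\epsilon/9$. Since $8\gamma\le\epsilon/9$, we obtain $\Pr[f\ne g]\le3\|\varphi-\psi\|_1\le\epsilon$.

*Case 2: $1-\sigma>\epsilon/(9k_0)$.* Assign each variable independently and uniformly to one of $m$ blocks, and let $e_j$ be the indicator vector of block $j$. Empty blocks are allowed. We apply Lemma 2 to $u$ and use its notation.

The blocks are disjoint, so $o(\alpha)\le|\alpha|$. We have $\hat v(\alpha)=\sigma^{|\alpha|-o(\alpha)}\hat\varphi(\alpha)$. If $|\alpha|\le k$, then $o(\alpha)=|\alpha|$ unless two variables of $\alpha$ share a block, which has probability at most $k^2/m\le\tau^2$. By Parseval's identity and concentration, the expectation of $\|v-\varphi\|_2^2$ is at most $2\tau^2$. Fix an assignment for which
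$$\|v-\varphi\|_2^2\le2\tau^2.\tag{7}$$

We introduce three error terms:
$$R=\sum_{|S|>k}\theta^{|S|}D_Su,\qquad P=\sum_{|S|\le k}\theta^{|S|}\,|D_S(u-\psi)|,$$
$$Q(x)=E_z\bigl|(v(x\oplus z)-a)(v(x\oplus z)-b)\bigr| .$$
They are bounded as follows.

- We have $\hat R(\alpha)=\hat\varphi(\alpha)\,\sigma^{|\alpha|}\sum_{j>k}\binom{o(\alpha)}{j}(2\theta)^j$. The multiplier of $\hat\varphi(\alpha)$ lies in $[0,1]$ and vanishes for $|\alpha|\le k$. Hence $\|R\|_2\le\tau$.
- Each $D_j$ at most doubles the 1-norm. Hence
$$\|P\|_1\le8\gamma\sum_{j\le k}(2\theta m)^j\le8\gamma(1+2\theta m)^k\le8\gamma(m/\sigma)^k\le\tau .$$
The term $S=\emptyset$ also shows that $|u-\psi|\le P$.
- Since $\varphi$ takes values in $\{a,b\}$, we have $|(v-a)(v-b)|\le|v-\varphi|+|v-\varphi|^2$. By (7), $\|Q\|_1\le\sqrt2\,\tau+2\tau^2\le2\tau$.

Let $\Delta=b'-a'\ge1/3$. For real $t$ and $t'\in\Delta\mathbb Z$,
$$|t|\le t^2/\Delta+|t-t'| .$$
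This is clear if $|t|\ge\Delta$. Otherwise it follows from $|t|(1-|t|/\Delta)\le\min\{|t|,\Delta-|t|\}\le|t-t'|$.

Apply this inequality with $t=D_Su(x)$ and $t'=D_S\psi(x)$ for $1\le|S|\le k$. It gives
$$|v-u|\le|R|+P+\frac{3W}{1+\theta}.$$
By (2), $W\le(u-a)(b-u)+Q$. We thus obtain an approximate form of (4):
$$|\varphi-u|\le\frac{3(u-a)(b-u)}{1+\theta}+Z,\qquad Z=|\varphi-v|+|R|+P+3Q.\tag{8}$$
The bounds above give $\|Z\|_1\le10\tau$.

At a point where $f=1$ and $g=0$, we have $b-u=|\varphi-u|\le1$ and $u-a\le1/3+P$. At a point where $f=0$ and $g=1$, the same holds with $b-u$ and $u-a$ exchanged. Wherever $f\ne g$, therefore,
$$3(u-a)(b-u)\le|\varphi-u|+3P,\qquad|\varphi-u|\ge\tfrac13-P .$$
The first inequality and (8) give $\frac{\theta}{1+\theta}|\varphi-u|\le Z+3P$. The second then gives
$$Z+4P\ge\frac{\theta}{3(1+\theta)}=\frac{1-\sigma}{3(1+\sigma)}>\frac{\epsilon}{54k_0}.$$
Since $\|Z+4P\|_1\le14\tau$, Markov's inequality yields $\Pr[f\ne g]\le756k_0\tau/\epsilon\le\epsilon$. □

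### 6.2. Learning algorithm

The algorithm undoes more and more attribute noise, as does the algorithm of Ohtsuki and Tomita described in [8]. Its halt condition is that the restored function be almost two-valued. This may happen long before the true noise factor is reached, but Theorem 4 shows that halting early does no harm.

**Two-value algorithm** $(\epsilon,\delta,\eta_0)$:

Put $\rho_0=1-2\eta_0$, define $\gamma$ and $\ell$ by (6), and let $\zeta=\gamma(\rho_0/(2n))^\ell$.

**Step 1.** Request $\lceil2\zeta^{-2}\ln(4(2n)^\ell/\delta)\rceil$ examples. For each $|\alpha|\le\ell$, let $c_\alpha$ be the average of $y\chi_\alpha(\tilde x)$.

**Step 2.** Start from $r=1$, and decrease $r$ in steps of $\gamma\rho_0/n$ as long as $r\ge\rho_0$. For each $r$, put
$$u_r=\sum_{|\alpha|\le\ell}c_\alpha r^{-|\alpha|}\chi_\alpha .$$
For all $a'\in\gamma\mathbb Z\cap[0,1/3]$ and $b'\in(1-\gamma\mathbb Z)\cap[2/3,1]$, estimate
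$$\operatorname{loss}(r,a',b')=E_x\min\{1,\ |u_r(x)-a'|,\ |u_r(x)-b'|\}$$
from uniform points generated by the learner. Use enough points that, with probability at least $1-\delta/2$, all estimates in this step are accurate to within $\gamma$. Go to Step 3 at the first triple whose estimate is at most $5\gamma$. If no triple qualifies, output the constant 0.

**Step 3.** Output the hypothesis $h$ that equals 1 exactly where $u_r>(a'+b')/2$.

**Theorem 5.** *Let $f$ be $K$-concentrated, $\eta\le\eta_0<1/2$, and $\xi_0,\xi_1\le1/3$. With probability at least $1-\delta$, the two-value algorithm outputs an $\epsilon$-good hypothesis. Its running time is*
$$\Bigl(\frac{2n}{\epsilon\rho_0}\Bigr)^{O(\ell)}\log\frac2\delta .$$
*For circuits of fixed depth $d$ and size $s$, we have $\ell=O\bigl(\Lambda^2\log^2(2\Lambda/(\epsilon\rho_0))\bigr)$, where $\Lambda=(\log_2s)^{d-1}$.*

**Proof.** Step 1 estimates at most $(2n)^\ell$ coefficients. By Lemma 1 and the Hoeffding bound, with probability at least $1-\delta$ every $c_\alpha$ is within $\zeta$ of $\rho^{|\alpha|}\hat\varphi(\alpha)$ and every loss estimate is accurate to within $\gamma$. Assume this event. For $\rho\le r\le1$,
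$$\|u_r-T_{\rho/r}\varphi\|_2\le(2n)^\ell\rho_0^{-\ell}\zeta+\gamma=2\gamma,\tag{9}$$
where the second term accounts for the frequencies above $\ell$. We prove two points.

(A) The algorithm reaches Step 3 with $r\ge\rho$.

(B) Every triple accepted with $r\ge\rho$ gives an $\epsilon$-good hypothesis.

For (A), let $r$ be the smallest value in Step 2 that is at least $\rho$. Then $1-\rho/r\le\gamma/n$. The noise defining $T_{\rho/r}$ therefore flips some bit with probability at most $\gamma$, and $|T_{\rho/r}\varphi-\varphi|\le\gamma$ everywhere. Some tested $a'$ and $b'$ are within $\gamma$ of $a$ and $b$, respectively. By (9), their loss is at most $4\gamma$. The algorithm accepts this triple unless it has already accepted another.

For (B), the accepted triple has loss at most $6\gamma$. Put $\psi=a'+(b'-a')h$, so that $\psi(x)$ is a nearest point of $\{a',b'\}$ to $u_r(x)$. Both $T_{\rho/r}\varphi$ and $\psi$ take values in $[0,1]$, so
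$$|T_{\rho/r}\varphi-\psi|\le|T_{\rho/r}\varphi-u_r|+\min\{1,|u_r-\psi|\}.$$
Hence $\|T_{\rho/r}\varphi-\psi\|_1\le8\gamma$. Since $\rho/r\in[\rho_0,1]$, Theorem 4 shows that $h$ is $\epsilon$-good.

The running time is a polynomial in $1/\zeta$, multiplied by $\log(2/\delta)$. Since $k_0\le k\le\ell\le n$, we have $1/\zeta\le(2n/(\epsilon\rho_0))^{O(\ell)}$. For circuits, (1) shows that $\log(1/\tau)$ and $\log m$ are $O(\log(2\Lambda/\epsilon))$, and that $k=O(\Lambda\log(2\Lambda/\epsilon))$. Thus $\log(1/\gamma)=O(\Lambda\log^2(2\Lambda/(\epsilon\rho_0)))$, and one more use of (1) bounds $\ell$. □

The time is quasi-polynomial for AC⁰. For any class in which $K$ can be bounded independently of $n$, it is polynomial in $n$ for fixed $\epsilon$ and $\eta_0$.

### 6.3. Combination with an estimate of the attribute noise bound

To remove the input $\eta_0$, we adapt the power spectrum test of Miyata et al. [8]. We omit frequency 0, which attribute noise does not affect.

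**Attribute noise bound procedure** $(\delta)$:

In round $t=1,2,\dots$, put $r=2^{-t}$ and perform the following steps.

**Step 1.** Request enough examples that, with probability at least $1-2^{-t}\delta$, all averages $c_\alpha$ of $y\chi_\alpha(\tilde x)$ with $|\alpha|\le K(r)$ are within $\frac12(r/n)^{K(r)}$ of their means.

**Step 2.** If $\bigl(\sum_{|\alpha|=j}c_\alpha^2\bigr)^{1/2}\ge\frac32r^j$ for some $1\le j\le K(r)$, halt and output $\eta_0=(1-r)/2$.

**Theorem 6.** *Let $f$ be $K$-concentrated with standard deviation $\omega>0$, and let $\xi_0,\xi_1\le1/3$. With probability at least $1-\delta$, the procedure halts and its output satisfies $\rho\omega/24<1-2\eta_0\le\rho$.*

**Proof.** With probability at least $1-\delta$, the estimates in all rounds are accurate. Assume this event. The square root in Step 2 is then within $r^j/2$ of
$$A_j=\rho^j(b-a)\Bigl(\sum_{|\alpha|=j}\hat f(\alpha)^2\Bigr)^{1/2}.$$
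If the procedure halts, then $r^j\le A_j\le\rho^j$, and so $r\le\rho$.

Now consider the first round with $r\le\rho\omega/12$. In this round $r>\rho\omega/24$. The frequencies from 1 to $K(r)$ carry weight at least $\omega^2-r^2\ge\omega^2/2$. Hence some $j$ in this range has $\sum_{|\alpha|=j}\hat f(\alpha)^2\ge2^{-j-1}\omega^2$. Since $b-a\ge1/3$,
$$A_j^2\ge\frac{\rho^{2j}\omega^2}{18\cdot2^j}\ge\Bigl(\frac{\rho\omega}{6}\Bigr)^{2j}\ge(2r)^{2j}.$$
Thus $A_j\ge2r^j$, and the procedure halts no later than this round. □

We now run this procedure and then the two-value algorithm, each with confidence parameter $\delta/2$. The resulting learner knows only that $\xi_0,\xi_1\le1/3$ about the noise. With probability at least $1-\delta$, it succeeds within the time bound of Theorem 5 evaluated at $\rho_0=\rho\omega/24$. The procedure fits within this bound because all its rounds have $r>\rho_0\ge\gamma$, and hence $K(r)\le\ell$. For AC⁰, the time is quasi-polynomial in $n$, $1/\epsilon$, $1/\rho$ and $1/\omega$.

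Constant targets must be excluded when no bound on $\eta$ is given. The target 0 with $\xi_0=1/4$ has $T_\rho\varphi\equiv1/4$. The target $x[1]\wedge x[2]$ with clean labels has $T_\rho\varphi\to1/4$ uniformly as $\eta\to1/2$. Let $\epsilon<1/8$, and suppose that a learner succeeds on the first target with probability at least $2/3$. Then it succeeds within some fixed number of examples with probability above $1/2$. It therefore fails on the second target with probability above $1/2$ when $\eta$ is close enough to $1/2$.

## 7. Conclusion

When the attribute noise factor and the two classification noise factors are unrelated and unknown, $1/3$ is exactly the largest bound on the classification noise under which every Boolean target is identifiable. AC⁰ is learnable in quasi-polynomial time at this bound, whereas constant-size DNF formulas are not learnable above it.

Two questions remain open. Under the additional promise $\xi_0=\xi_1$, Theorems 1 and 3 place the threshold between $1/3$ and $0.4156$, and we have not determined its value. Also, the exponent in Theorem 5 is roughly the square of the one that suffices when the noise factors are known, and we do not know whether this loss is necessary.

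## Appendix

We prove Theorem 3. On $\mathbb F_2^4$, consider the bent function [11]
$$B(q)=(-1)^{q[1]q[2]+q[3]q[4]} .$$
Expanding each of its two factors gives $\hat B(w)=B(w)/4$. Let $B'$ be obtained from $B$ by changing its value at 0 from 1 to $-1$. Then $\hat{B'}(w)=B(w)/4-1/8$.

Index 15 variables by the nonzero $i\in\mathbb F_2^4$, and define $\operatorname{syn}(x)$ as in Section 5.2. Let $\beta\in\{0,1\}^{15}$ satisfy $(-1)^{\beta[i]}=-B(i)$. Define $f$ and $g$ by
$$2f(x)-1=\chi_\beta(x)B(\operatorname{syn}(x)),\qquad2g(x)-1=\chi_\beta(x)B'(\operatorname{syn}(x)).$$
They differ exactly where $\operatorname{syn}(x)=0$, which has probability $1/16$.

For $w\in\mathbb F_2^4$, we have $\chi_\beta(x)(-1)^{w\cdot\operatorname{syn}(x)}=\chi_{\alpha_w}(x)$, where $\alpha_w[i]=\beta[i]\oplus(w\cdot i)$. The weight of $\alpha_w$ satisfies
$$15-2|\alpha_w|=\sum_{i\ne0}(-1)^{\alpha_w[i]}=-\sum_{i\ne0}B(i)(-1)^{w\cdot i}=1-4B(w).$$
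Thus $|\alpha_w|=7+2B(w)$. Both $2f-1$ and $2g-1$ are linear combinations of the 16 characters $\chi_{\alpha_w}$, with the following coefficients.

| $B(w)$ | Weight of $\alpha_w$ | Coefficient in $2f-1$ | Coefficient in $2g-1$ |
|---|---|---|---|
| $1$ | $9$ | $1/4$ | $1/8$ |
| $-1$ | $5$ | $-1/4$ | $-3/8$ |

For $\sigma=3^{-1/4}=1-2\eta$, we have $\sigma^5=3\sigma^9$. The table therefore gives
$$T_\sigma(2f-1)=2\sigma^9(2g-1)=(1-2\xi)(2g-1).$$
Equivalently, $T_\sigma f=\xi+(1-2\xi)g$. Lemma 1 completes the proof. □

## References

[1] N.H. Bshouty, J.C. Jackson, C. Tamon, Uniform-distribution attribute noise learnability, Information and Computation 187 (2003) 277–290.

[2] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, N. Xie, List learning with attribute noise, arXiv:2006.06850, 2020.

[3] Y. Filmus, N. Lifshitz, D. Minzer, E. Mossel, AND testing and robust judgement aggregation, in: Proc. STOC 2020; arXiv:1911.00159.

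[4] F. Gamboa, E. Gassiat, Blind deconvolution of discrete linear systems, Annals of Statistics 24 (1996) 1964–1981.

[5] S.A. Goldman, R.H. Sloan, Can PAC learning algorithms tolerate random attribute noise?, Algorithmica 14 (1995) 70–84.

[6] W. Hoeffding, Probability inequalities for sums of bounded random variables, Journal of the American Statistical Association 58 (1963) 13–30.

[7] N. Linial, Y. Mansour, N. Nisan, Constant depth circuits, Fourier transform, and learnability, Journal of the ACM 40 (1993) 607–620.

[8] A. Miyata, J. Tarui, E. Tomita, Learning Boolean functions in AC⁰ on attribute and classification noise—Estimating an upper bound on attribute and classification noise, Theoretical Computer Science 412 (2011) 4650–4660.

[9] N. Natarajan, I.S. Dhillon, P. Ravikumar, A. Tewari, Learning with noisy labels, in: Proc. NIPS 2013.

[10] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

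[11] O.S. Rothaus, On "bent" functions, Journal of Combinatorial Theory, Series A 20 (1976) 300–305.

[12] C. Scott, G. Blanchard, G. Handy, Classification with asymmetric label noise: Consistency and maximal denoising, in: Proc. COLT 2013.

[13] A. Tal, Tight bounds on the Fourier spectrum of AC⁰, in: Proc. CCC 2017, LIPIcs 79, pp. 15:1–15:31.

[14] N. Weinberger, O. Shayevitz, Self-predicting Boolean functions, arXiv:1801.04103, 2018.
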